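# The optimal logarithmic term of Dynamic-Frame Aloha with Frame Restart and unknown population size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reader running Dynamic-Frame Aloha usually does not know the number $n$ of tags, and it may abandon a frame at any slot (Frame Restart). The efficiency is known to reach $e^{-1}$ asymptotically. We determine the next term for the best strategy, assuming unit slots, idle/success/collision feedback, unrestricted frame lengths and free commands. For every $\epsilon>0$, an average identification time below $ne-(\kappa-\epsilon)\ln n$ can be guaranteed for all large $n$, whereas $ne-(\kappa+\epsilon)\ln n$ cannot. Here $\kappa=\Gamma-1/I$, where $1/I=e(e-2)/(e-1)$ and $\Gamma$ is the value of an explicit Brownian control problem. We do not obtain $\Gamma$ in closed form, but we prove $0.435<\kappa<1.491$. If $n$ is known to lie in a window of width $N^\alpha$ around $N$, with $1/2\le\alpha\le1$, the optimal worst-case coefficient is $\Gamma-\alpha/I$. Restarting the frame after every slot is strictly suboptimal.

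## I. Introduction

Protocols derived from Aloha [2] are a standard way to share a channel among terminals that cannot coordinate. In radio frequency identification (RFID), a reader has to collect the identifiers of $n$ tags, and it commonly does so with Dynamic-Frame Aloha (DF-Aloha) [3], [4]. The reader announces a frame length, and each unidentified tag answers in one random slot of the frame. The reader sees whether each slot is idle, successful or collided, and the tags in successful slots leave. The others form the backlog. The aim is to minimize the average number $L(n)$ of slots in the identification period (IP).

Barletta, Borgonovo and Cesana [1] studied the case where $n$ is known and frames are explored to the end. They showed that the best frame length equals the backlog, and that

$$L(n)=ne-\zeta\ln n+O(1),\qquad \zeta=-0.5/\ln(1-e^{-1})=1.090\ldots\tag{1}$$

An actual reader differs in two respects, both pointed out in [1]. It does not know $n$, and the standard [4] lets it start a new frame at any slot. It must therefore choose both the length of a frame and the moment to leave it. These choices affect the present throughput and also what the reader learns about $n$.

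Many estimators and restart rules have been proposed, for example in [5], [6], and Zhu and Yum [7] optimize the reading strategy through a Markov chain model. On the asymptotic side, [8] shows that Schoute's estimate has efficiency $n/L(n)\approx0.311$, and gives a procedure with Frame Restart whose efficiency tends to $e^{-1}$. In [9] it is shown that Frame Restart cannot raise this limit, even for known $n$. The estimator of [10] approaches the limit at rate $1/\ln n$. To our knowledge, the optimal value of $L(n)-ne$ with Frame Restart and unknown $n$ has not been determined.

In this paper we determine it up to $o(\ln n)$. As in [1], every slot costs one unit, feedback is error-free, commands cost nothing and any frame length is allowed. If the reader knows only that $|n-N|\le N^\alpha/2$, with $1/2\le\alpha\le1$, the smallest achievable worst-case value of $L(n)-ne$ is

$$-\Gamma\ln N+\frac1I\ln N^{\alpha}+o(\ln N).\tag{2}$$

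Here $I$ is the Fisher information of one slot, and $\Gamma$ is defined in (9). In this range, each nat of uncertainty about $n$ costs $1/I=1.136\ldots$ slots. The coefficient $\kappa=\Gamma-1/I$ of the case $\alpha=1$ can be approached with no information on $n$ at all. Since $\kappa>0.435$, the bound $L(n)<ne$, proved in [1] for known $n$, can be kept for all large unknown $n$. A reader that restarts after every slot, which amounts to controlled slotted Aloha [11], [12], cannot guarantee a coefficient above $0.223$.

Lemma 1 gives the law of a slot in a partly explored frame, and Lemma 2 treats the limiting control problem. Lemma 3 and Theorem 1 construct the strategy. Lemma 4 replaces the channel by one with an exactly Gaussian posterior, and Theorem 2 uses it to bound every strategy. Theorem 3 collects the results. The first two lemmas are proved in the appendices.

Several tools are borrowed. The logarithmic cost of learning an operating point, the recursion that attains it, and lower bounds from Gaussian priors come from adaptive control [13], [14]. The initial search follows the idea of [15], and the auxiliary channel is a Skorokhod embedding. What is specific here is that the slots of a frame are dependent, so the restart rule also controls the rate of learning.

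## II. Analysis

In a frame of length $r\ge1$, the unidentified tags choose slots uniformly and independently. Slots are explored in order, and after any slot the reader may start a new frame. A strategy may use the whole history and may be randomized. A frame abandoned after its first slot is called a *probe*. The IP ends when a frame has been explored entirely without a collision. Our lower bounds on $L(n)$ hold even if the IP ends at the last success.

The *gain* of a sequence of slots is $e$ times the number of successes, minus the number of slots. The average gain of the IP is $G(n)=ne-L(n)$. The letter $C$ denotes positive constants, which may change from line to line and do not depend on the population size or the history. We write $f\asymp f'$ if $f/C\le f'\le Cf$.

Let $X$ be Poisson with mean 1, and let $\pi=(e^{-1},e^{-1},1-2e^{-1})$ be the law of the corresponding outcome (idle, success, collision). Set

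$$H=\mathbb E[X\mid X\ge2]=\frac{e-1}{e-2},\qquad I=\frac He=0.8800\ldots,\qquad v=\operatorname{Var}(X\mid X\ge2).\tag{3}$$

The constant $H$ is the one in Schoute's estimate [3]. We code the three outcomes by $Y=-1,\,0,\,H-1$. Under $\pi$, the variable $Y$ has mean $0$ and variance $I$. Decomposing the variance of $X$ gives $v(1-2e^{-1})=1-I$, so $0<v<1$.

Before a given slot, let $k$ be the backlog, $c$ the number of collided slots seen in the current frame, and $q$ the number of its unexplored slots. Define

$$V=vc+q,\qquad \theta=\frac{k-Hc-q}{V}.\tag{4}$$

At the start of a frame, $V=r$ and $\theta=k/r-1$. Each slot decreases the numerator of $\theta$ by $Y$.

**Lemma 1.** *Let $k\ge1$, let $p$ be the law of the next outcome given the history, and let $p_1$ be its success probability.*

*(a) $ep_1-1\le C/k-\min\{\theta^2,1\}/C$.*

*(b) If $|\theta|\le1/C$, then*
$$p(Y)=\pi(Y)(1+\theta Y)+O(\theta^2+1/k),\tag{5}$$
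$$ep_1-1=\frac1{2V}-\frac{\theta^2}2+O(|\theta|^3+k^{-3/2}).\tag{6}$$

*(c) Under any strategy, the average gain of the rest of the IP is at most $C\ln(k+1)$.*

The proof is in Appendix B.

We now define the control problem. Let $u^*=(e-1)I/(1-I)$ and $U=[H,u^*]$. For $u\in U$ and $0\le s\le1$, put $\rho=I(1-1/u)$ and

$$\beta_u(s)=\frac{\rho}{\sqrt I\,(1-\rho s)},\qquad \ell(s)=-\ln\Big(1-\frac se\Big),\qquad \Phi(u,s)=\Big(1-\frac se\Big)\Big(u+\frac{Is}{1-Is}\Big).\tag{7}$$

The number $\Phi(u,s)$ is a convex combination of $u$ and $I(e-s)/(1-Is)\in U$, so it lies in $U$. The same formula gives $\Phi(0,1)=u^*/e\in U$.

Let $W$ be a Brownian motion and $y_s=\int_0^s\beta_u\,dW$. For a real $g$ and a continuous function $h$ on $U$, define

$$(B_gh)(u)=\sup_\tau\ \mathbb E\left[\frac12\int_0^\tau\Big(\frac1{1-Is}-y_s^2\Big)ds-g\,\ell(\tau)+h(\Phi(u,\tau))\right].\tag{8}$$

The supremum is over stopping times $\tau\in[0,1]$ of any filtration in which $W$ is a Brownian motion. We call the terms that precede $h$ the *reward* of a frame. Finally,

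$$\Gamma=\inf\{g:\ \text{the iterates } B_g^j0,\ j\ge1,\ \text{are uniformly bounded on } U\}.\tag{9}$$

The proofs will justify the following reading. The backlog is known to be $r$ with variance $r/u$, and a fraction $\tau$ of a frame of length $r$ is explored. The process $y$ is the posterior mean of $\sqrt r\,\theta$. The logarithm of the backlog drops by $\ell(\tau)$, and $u$ becomes $\Phi(u,\tau)$.

**Lemma 2.** *(a) We have*
$$1.5717<\zeta\Big(1-\frac1{u^*}\Big)+\frac1{2I}\le\Gamma\le-\frac{\zeta\ln(1-I)}I<2.6269.$$

*(b) If $g>\Gamma$, there is a Lipschitz function $h$ on $U$ such that*
$$F_u(t)=\int_0^t\frac{ds}{2(1-Is)}-g\,\ell(t)+h(\Phi(u,t))-h(u)\tag{10}$$
*satisfies, for $u\in U$ and $t,\eta\ge0$ with $t+\eta\le1$,*
$$F_u(t)\le Ct^2,\qquad F_u(\eta+t)\le F_{\Phi(u,\eta)}(t)+C\eta(\eta+t).\tag{11}$$
*Moreover, let $z_s=z_0+\int_0^s\beta\,dW$, with $z_0$ and $\beta$ deterministic and $\sup|\beta-\beta_u|\le\eta\le1$. Then for every stopping time $\tau\le1$,*
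$$\mathbb E\Big[F_u(\tau)-\frac12\int_0^\tau z_s^2\,ds\Big]\le C\eta\,\mathbb E\tau.\tag{12}$$

*(c) If $g<\Gamma$, there are integers $K,M$ and a finite table of thresholds with the following property. Run $K$ frames of the control problem from $u=\Phi(0,1)$. Stop each at the first $s\in\{1/M,\ldots,1\}$ where $|y_s|$ reaches the tabulated threshold, or at $s=1$. Then the expected total reward is at least $4$.*

The proof is in Appendix A. The next lemma turns the table into a strategy for a reader that already has a good estimate.

**Lemma 3.** *Let $1/(2I)<g<\Gamma$ and $\gamma=g-1/(2I)$. There is a deterministic strategy that, given an estimate $x\ge1$, identifies any backlog $k$ in at most $C(k+x)^2$ slots on average. If $|k-x|\le k^{0.6}$, its average gain is at least*
$$\gamma\ln k-(k-x)^2/k-C.$$

*Proof.* The strategy works in rounds of $K+1$ frames, and keeps $x$ and a number $u$. Every frame has length $r=\lfloor x\rfloor$. Let $\sqrt r\,A_s$ be the sum of $Y$ over its first $\lfloor sr\rfloor$ slots. The first frame of a round has $u=0$ and is explored entirely, so $\tau=1$. The others are explored up to the fraction $\tau$ that the table prescribes for

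$$y_s=-\frac{(1-1/u)A_s}{1-\rho s}.\tag{13}$$

After a frame with $S$ successes, $u$ becomes $u'=\Phi(u,\tau)$ and $x$ becomes

$$x'=r-S+\frac{\sqrt r\,A_\tau}{u-(u-1)I\tau},\tag{14}$$

clipped to the interval $[r/4,\,(1-1/(4M))r]$. If $x$ is below a large constant $x_0$ at the start of a round, the reader instead explores entire frames of lengths $1,2,4,\ldots$ until the IP ends.

Because of the clipping, all the rounds take at most $4Mx$ slots. A frame of length $r$ contains a collision with probability at most $k^2/r$, so the final stage takes $O((k+1)^2)$ slots on average. This proves the first claim.

Now consider one frame, with $k\to\infty$ and $d=(k-r)/\sqrt r=O(k^{0.1})$. Every slot has the same unconditional law as the first. By (5), $\mathbb EA_s=Isd+o(1)$. By the bounded-differences inequality [17], the outcome counts in the first $\lfloor sr\rfloor$ slots have uniformly sub-Gaussian deviations on the scale $\sqrt r$.

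We use the multinomial central limit theorem [16]. When $k/r\to1$, centered sums of bounded functions of the slot occupancies are asymptotically normal. Their covariance is that of independent Poisson(1) occupancies after regression on the total. As $\operatorname{Cov}(Y,X)=I$, the finite-dimensional laws of $A_s-Isd$ converge to those of a centered Gaussian process $Z$ with covariance $Is(1-Is')$, for $s\le s'$.

By (6), the first frame of a round gains $(1-d^2)/2+o(1)$ on average. By (14), it leaves the error $\sqrt r\,(d-A_1/I)$. The next value of $d$ is therefore asymptotically normal with mean $0$ and variance $1/\Phi(0,1)$, whatever the initial error.

Consider a later frame in the Gaussian limit. Suppose that, given the previous table frames, $d$ is normal with mean $0$ and variance $1/u$. Then $A_s=Isd+Z_s$ has covariance $Is(1-\rho s')$, and $\operatorname{Cov}(d,A_s)=Is/u$. Two facts follow by computing covariances.

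- The process (13) has the law of $\int_0^s\beta_u\,dW$.
- The residual $d-A_s/(u(1-\rho s))$ is independent of $A$ on $[0,s]$. Its variance is $1/J_s$, where $J_s=u+Is/(1-Is)$.

By the second fact, the next frame satisfies the same hypothesis with $u'$. Also $\sqrt r\,\theta$ tends to $(d-A_s)/(1-Is)$, whose conditional second moment is $y_s^2+1/(J_s(1-Is)^2)$.

We sum (6) over the frame. The sub-Gaussian bounds allow passage to the limit, and $dJ_s/ds=I/(1-Is)^2$. The average gain of the frame thus tends to

$$\mathbb E\left[\frac12\int_0^\tau\Big(\frac1{1-Is}-y_s^2\Big)ds-\frac{\ell(\tau)+\ln(u'/u)}{2I}\right].\tag{15}$$

Say that a round *fails* if, after one of its frames, the clipping acts or the condition $|k-x|\le k^{0.6}$ is violated. This has probability $O(k^{-3})$, so by the first claim failures cost $o(1)$ slots on average.

Let $k',x'$ be the values at the end of the round. Over the table frames, the terms $\ln(u'/u)$ add up to at most $1$. The limiting mean of $(k'-x')^2/k'$ is below $1$. Using (15), Lemma 2(c) and $\gamma\ell(1)+1/(2I)+1<3$, we get

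$$\mathbb E\Big[\text{gain of the round}+\gamma\ln k'-\frac{(k'-x')^2}{k'};\ \text{no failure}\Big]\ge\gamma\ln k-\frac{(k-x)^2}k+1-o(1).$$

For large $x_0$, a round without failure has $k'<k$. The second claim follows by induction on $k$, with $C$ covering the cases $x<x_0$. ∎

**Theorem 1.** *Let $\epsilon>0$.*

*(a) There is a deterministic strategy, using no information on $n$, with $G(n)\ge(\Gamma-1/I-\epsilon)\ln n$ for all large $n$.*

*(b) Let $1/2\le\alpha\le1$. For large $N$ there is a deterministic strategy with $G(n)\ge(\Gamma-\alpha/I-\epsilon)\ln N$ whenever $|n-N|\le N^\alpha/2$.*

*Proof.* Fix $g$ as in Lemma 3, a small $\delta>0$, and a large $a_0$ depending on $\delta$. Constants depend on $\delta$ only where indicated. The strategy repeats the following *attempt* until one is not aborted.

*Step 1.* Explore a frame of length 1. If it collides, use probes of lengths $2^{j^2}$, $j=1,2,\ldots$, up to the first index $j$ without a collision. Then use $\lceil\sqrt j\rceil$ probes of each length $2^i$, for $(j-2)^2\le i\le(j+1)^2$. Select the $i$ whose fraction $f$ of idle probes is closest to $1/2$, and set $a=-2^i\ln f$. Abort if $f=0$ or $a<a_0$.

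*Step 2.* Set $x=a$ and $t_0=\lceil\sqrt{\ln a}\rceil$. For $t=t_0,\ldots,\lfloor\delta a\rfloor$, use a probe of length $\lfloor x\rfloor$ and update

$$x\leftarrow x-\mathbf 1\{\text{success}\}+\frac{aY}{It}.\tag{16}$$

Abort as soon as $|x-a|>2\delta a$.

*Step 3.* Run the strategy of Lemma 3 from $x$.

In Step 1, the index $j$ lies between $\sqrt{\log_2n}-1/2$ and $\sqrt{\log_2n}+3/2$ with probability tending to 1, and it has a geometric tail beyond. Hence both the average duration of Step 1 and the average of $t_0$ are $o(\ln n)$. By Azuma's inequality and a union bound, all the idle fractions are within $o(1)$ of $e^{-n/2^i}$ with probability tending to 1. One of the loads $n/2^i$ then lies in $[1/2,1]$. Therefore $a/n\to1$ in probability.

Let $n'$ be the backlog at the start of Step 2.

**Part I: $|n'-a|\le4\delta a$.** The error $w=(k-x)/a$ satisfies $w_{t+1}=w_t-Y/(It)$. Until an abort, $|w|\le7\delta$, and (5) gives
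$$\mathbb EY=Iw(1+O(\delta))+O(1/a),\qquad \mathbb EY^2=I+O(\delta).$$
Thus
$$\mathbb E[w_{t+1}^2\mid\text{past}]\le\Big(1-\frac{2-C\delta}t\Big)w_t^2+\frac{1+C\delta}{It^2}.\tag{17}$$

Write $w_0$ for the initial error and $b_t=w_0^2(t_0/t)^{3/2}$. Restricting expectations to paths not yet aborted, induction gives $\mathbb Ew_t^2\le(1+C\delta)/(It)+b_t$. By (6), the average gain of Step 2 is at least

$$-\frac{1+C\delta}{2I}\ln\frac a{t_0}-C(1+t_0w_0^2).\tag{18}$$

For $m\le15$, the same expansion gives
$$\mathbb Ew_{t+1}^{2m}\le\Big(1-\frac{2m-C\delta}t\Big)\mathbb Ew_t^{2m}+Ct^{-2}\,\mathbb Ew_t^{2m-2}+Ct^{-2m}.$$
Induction on $m$ and $t$ yields $\mathbb Ew_t^{2m}\le C(1/t+b_t)^m$. At the end of Step 2 this is $O_\delta(a^{-m})$. So $(k-x)^2/k$ has mean $O_\delta(1)$, and $|k-x|>k^{0.6}$ has probability $O_\delta(a^{-3})$. By Lemma 3, Step 3 contributes at least $\gamma\,\mathbb P(\text{no abort})\ln a-O_\delta(1)$.

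An abort requires $|w|\ge\delta-|w_0|$. By (17), $w_t^2+C/(t-1)$ is a supermartingale up to the abort. If $|w_0|\le\delta/2$, an abort therefore has probability $O_\delta(w_0^2+1/t_0)$.

**Part II: $|n'-a|>4\delta a$.** Until an abort, $\theta$ keeps one sign and $|\theta|\ge\delta/2$. The mean of $Y$ increases with $k$, so by (5) it keeps that sign and has modulus at least $\delta/4$.

Survival up to $t\ge e^{30}t_0$ forces the sum of $Y/(It')$ over $e^{-30}t<t'\le t$ to have modulus at most $6\delta$. The sum of its conditional means has modulus at least $7\delta$. By Azuma's inequality, survival has probability at most $e^{-t/C_\delta}$. Step 2 thus lasts $O_\delta(t_0)$ slots on average, and Step 3 is reached with probability at most $e^{-a/C_\delta}$.

Reaching Step 3 also requires a probe without a collision. If $n'>a^2$, this has probability at most $Cn'e^{-\sqrt{n'}/2}$. In all cases, the bound $C(k+x)^2$ of Lemma 3 shows that Step 3 costs $O_\delta(1)$ slots on average.

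**Part III.** As $n\to\infty$, Part I applies with probability tending to 1, and $w_0\to0$ and $t_0\to\infty$ in probability. The average gain $G_1(n)$ of one attempt therefore satisfies
$$G_1(n)\ge(g-1/I-C\delta-o(1))\ln n.$$
By Lemma 2(a), this is positive for large $n$ if $g$ is close to $\Gamma$ and $\delta$ is small. We also have
$$G(n)=G_1(n)+\sum_{k\le n}\mathbb P(\text{abort with backlog }k)\,G(k).$$
Each attempt has finite mean duration, and with positive probability it identifies a tag or ends the IP. So all terms are finite. Induction shows that $G$ is bounded below, and then $G(n)\ge G_1(n)-O_\delta(1)$. This proves (a), and (b) for $\alpha=1$.

For $\alpha<1$, start at Step 2 with $a=N$ and $t_0=\min\{\lceil N^{2-2\alpha}\rceil,\lfloor\delta N\rfloor\}$. After an abort, use the strategy of (a). Now $w_0^2\le1/t_0$, so $b_t\le1/t$, and Part I applies. The loss in (18) is at most $(1+C\delta)(2\alpha-1)\ln N/(2I)+O_\delta(1)$. Subtracting it from $(\gamma-o(1))\ln N$ gives (b). ∎

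We turn to the converse. Fix $1/2\le\alpha\le1$ and a strategy, extended arbitrarily to impossible histories. From now on
$$\Lambda=\ln N,\qquad\delta=\Lambda^{-6},\qquad J_0=\Lambda^{80}N^{-2\alpha},$$
and all estimates hold as $N\to\infty$, uniformly over strategies. Let $\nu$ be normal with mean $N$ and variance $1/J_0$. Let $n=\lfloor\nu\rfloor$, let $S$ be the number of successes so far, and let $k=n-S$. Put
$$\vartheta=(\nu-S-Hc-q)/V=\theta+O(1/V).$$

Define a law $\pi_\vartheta$ on pairs $(Y,\sigma)$ as follows. With probability $e^{-1}$ the pair is $(0,0)$. Otherwise it consists of the exit point and exit time from $(-1,H-1)$ of a Brownian motion with drift $\vartheta$, started at $0$.

Under $\pi_0$, the outcome $Y$ has law $\pi$, and $\mathbb E\sigma=(1-e^{-1})(H-1)=I$. The density of $\pi_\vartheta$ with respect to $\pi_0$ is $\exp(\vartheta Y-\vartheta^2\sigma/2)$. Hence under $\pi_\vartheta$ the outcome has law $\pi(Y)(1+\vartheta Y)+O(\vartheta^2)$, and $\mathbb E\sigma=I+O(|\vartheta|)$. The time $\sigma$ has an exponential tail, uniformly in $\vartheta$.

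We keep two statistics, starting from $x=N$ and $J=J_0$. A frame, and each of its slots, is called *regular* if $|r-x|\le\delta x$ when the frame starts. A regular slot carries a pair $(Y,\sigma)$, and we set

$$y=\frac{x-Hc-q}V,\qquad J'=J+\frac\sigma{V^2},\qquad x'=x-\mathbf 1\{\text{success}\}+\frac{Y-\sigma y}{J'V}.\tag{19}$$

In an irregular slot, $J$ is unchanged and $x$ decreases by one at a success. The *record* consists of the outcomes, the times $\sigma$ and the reader's random choices. We compare two laws.

- Under $P$, outcomes come from the true channel with $n$ tags. In regular slots, $\sigma$ is then drawn from $\pi_\vartheta$ conditioned on $Y$.
- Under $Q$, regular slots are drawn from $\pi_\vartheta$. An irregular frame is generated as a true frame with $\lfloor x\rfloor$ tags, where $x$ is taken at its start.

Under $Q$ the log-likelihood is quadratic in $\nu$. So, given the record, $\nu-S$ is exactly normal with mean $x$ and variance $1/J$.

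Below, a sum without an index runs over the regular slots explored so far, with values taken just before each slot. Put
$$J^*=J_0+I\sum V^{-2},\qquad D=\sum y^2+\delta^2m_{\rm irr},$$
where $m_{\rm irr}$ is the number of irregular slots explored. Let $T$ be the first time at which $x\le\Lambda^{80}$, or $D\ge\Lambda^2$, or one of the following conditions fails:

$$\Big|\ln\frac Nx-\sum\frac1{ex}\Big|\le\frac1\Lambda,\tag{20}$$
$$|J/J^*-1|\le1/\Lambda,\tag{21}$$
$$\max\big\{|y|,\ |V/r-1+Is|,\ |x/r-1+s/e|\big\}\le\Lambda^{-5}.\tag{22}$$

Condition (22) concerns regular frames only, and $s$ is the fraction explored. It holds automatically at $s=0$. The time $T$ depends only on the record. Let $T'$ be the earlier of $T$ and the first failure of

$$|\nu-S-x|\le\Lambda/\sqrt J.\tag{23}$$

Before $T$, regular slots have $V\asymp x\asymp r$. With $\chi=\sum1/(ex)$, condition (20) reads $x=(1+o(1))Ne^{-\chi}$. Comparing sums with integrals gives $\sum x^{-2}\asymp(e^\chi-1)/N$. The following bounds then hold on every path before $T$:

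$$T\le CN,\quad m_{\rm irr}\le\Lambda^{14}+1,\quad\sum\frac1V\le C\Lambda,\quad\sum\frac1{x^2}\le C\Lambda^{-80},\quad Jx^2\ge\frac{\Lambda^{80}}C.\tag{24}$$

For the last bound, use $J\ge J_0$ if $x\ge N/2$, and $J\ge1/(Cx)$ otherwise. Each slot changes $J^*$ by a factor $1+o(1)$, so

$$\sum\frac1{JV^2}=\frac{1+o(1)}I\ln\frac{J^*}{J_0}\le C\Lambda.\tag{25}$$

Finally, as long as (23) holds, $k=x(1+O(\Lambda^{-39}))$. This includes time $T$, because $J$ never decreases and $k$ moves by at most one.

**Lemma 4.** *(a) Under $Q$, condition (23) fails at or before $T$ with probability at most $CNe^{-\Lambda^2/2}$. One of (20)–(22) fails at $T$ with probability $o(1)$.*

*(b) The joint laws of $\nu$ and the record up to $T'$, under $P$ and under $Q$, are within $C\Lambda^{-7/2}$ in total variation.*

*Proof.* (a) The first claim is a union bound on Gaussian tails. For the second, we condition on $\nu$, stop all martingales at $T'$, and discard the event of the first claim.

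For (20), $\ln(n/k)$ equals the sum of $1/k$ over the successes, up to $O(\Lambda^{-80})$. Irregular slots contribute $O(\Lambda^{-66})$. The martingale $\sum(\mathbf 1\{\text{success}\}-e^{-1})/k$ has variance $O(\Lambda^{-80})$. Replacing $n,k$ by $N,x$ costs $O(\Lambda^{-38})$. Doob's inequality now gives (20).

For (21), we have $|\vartheta|\le C\Lambda^{-5}$, so the drift of $J-J^*$ is $O(\Lambda^{-5}J^*)$. By (24) and (25), the martingale $\sum(\sigma-\mathbb E\sigma)/(V^2J^*)$ has variance $O(\Lambda^{-79})$. With probability $1-o(1)$ its modulus stays below $\Lambda^{-2}$. Since $J^*$ increases, summation by parts gives $|\sum(\sigma-\mathbb E\sigma)/V^2|\le2\Lambda^{-2}J^*$.

For (22), consider a regular frame. By Azuma's inequality, the martingale parts of its outcome counts stay below $\delta r$ in modulus, except with probability $Ce^{-\Lambda^{68}/C}$. This is negligible even after summing over $CN$ frames. The numerator of $\vartheta$ changes by $-Y$, and $|\mathbb EY|\le C|\vartheta|$. So after $j$ slots,
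$$|\vartheta_j|\le C\delta+\frac Cr\sum_{i<j}|\vartheta_i|.$$
Gronwall's inequality gives $|\vartheta_j|\le C\delta$. Then $V=r-Ij+O(\delta r)$ and $k=r-j/e+O(\delta r)$. All three quantities in (22) are thus $O(\delta)=o(\Lambda^{-5})$.

(b) Let $Q'$ generate regular slots as $Q$ does, and irregular frames with $k$ tags.

Take two frames of length $r$, with $k_1<k_2$ tags, and couple them by adding the extra tags last. Their first $m$ outcomes differ only if an extra tag falls in one of those slots that holds at most one of the first $k_1$ tags. This has probability at most
$$(k_2-k_1)\,\frac mr\,\mathbb P\big(\mathrm{Bin}(k_1,1/r)\le1\big)\le Cm\,\frac{k_2-k_1}{k_1}.$$
There are $O(\Lambda^{14})$ irregular frames, each explored for $O(\Lambda^{14})$ slots. So $Q$ and $Q'$ are within $C\Lambda^{28-39}$.

The laws $Q'$ and $P$ differ only in regular slots. By (5), the Kullback–Leibler divergence in such a slot is $O(\vartheta^4+x^{-2})$. By (23) and (25), up to $T'$ we have
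$$\sum\vartheta^2\le2\sum y^2+2\Lambda^2\sum\frac1{JV^2}\le C\Lambda^3.$$
Since $\vartheta^2\le C\Lambda^{-10}$, the total divergence is $O(\Lambda^{-7})$. Pinsker's inequality completes the proof. ∎

**Theorem 2.** *Let $1/2\le\alpha\le1$. Every strategy, even one that depends on $N$, satisfies*
$$G_{\min}:=\min_{|n-N|\le N^\alpha/2}G(n)\le(\Gamma-\alpha/I+o(1))\ln N.$$
*For strategies that use only probes, $\Gamma$ can be replaced by $e/2$.*

*Proof.* Both coefficients are positive, so we may assume $G_{\min}\ge0$.

**Part I: the cost of learning.** The value $n$ falls outside the window with probability $o(1)$. In that case $T'=0$, and we count the gain as zero.

Before $T'$, (6) bounds the average gain of a regular slot by $(1+o(1))/(2V)-(1-o(1))\vartheta^2/2$. An irregular frame starts with $|k-r|\ge\delta x/2$. Within it, $V\le r$ and the numerator of $\theta$ changes by $O(\Lambda^{14})$. Hence $|\theta|\ge\delta/4$, and by Lemma 1(a) each of its slots gains at most $-\delta^2/C$ on average.

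Let $\mathcal E$ be the event that (20)–(23) hold up to and including $T$, and that $x\le\Lambda^{80}$ at $T$. By Lemma 1(c), the average gain after $T'$ is at most $C\ln\Lambda$ on $\mathcal E$, and at most $C\Lambda$ otherwise.

The sum of these bounds is a function of $\nu$ and the record up to $T'$, with modulus $O(\Lambda^3)$. By Lemma 4(b), we may take its expectation under $Q$ at a cost $o(1)$. By Lemma 4(a) and the Cauchy–Schwarz inequality, we may then extend the sums from $T'$ to $T$, again at a cost $o(1)$. Since $T$ depends only on the record, $\vartheta^2$ can be replaced by its posterior mean $y^2+1/(JV^2)$. We obtain

$$G_{\min}\le\mathbb E_Q\left[\sum\Big(\frac{1+o(1)}{2V}-\frac{1-o(1)}2\Big(y^2+\frac1{JV^2}\Big)\Big)-\frac{\delta^2m_{\rm irr}}C\right]+C\Lambda\,Q(\mathcal E^c)+o(\Lambda).\tag{26}$$

As $G_{\min}\ge0$, this forces $\mathbb E_QD\le C\Lambda$ at time $T$. So $D\ge\Lambda^2$ has probability $O(1/\Lambda)$, and Lemma 4(a) gives $Q(\mathcal E^c)=o(1)$.

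On $\mathcal E$ we have $|\ln J^*|=O(\ln\Lambda)$ at time $T$, so the sum (25) equals $(2\alpha/I+o(1))\Lambda$. Therefore

$$G_{\min}\le\frac12\,\mathbb E_Q\sum\Big(\frac1V-y^2\Big)-\frac\alpha I\Lambda+o(\Lambda).\tag{27}$$

If only probes are used, then $V=r=(1+o(1))x$ before every regular slot. By (20), $\sum1/V\le(e+o(1))\Lambda$. This proves the second claim.

**Part II: reduction to one frame.** Fix $g>\Gamma$, and take $h$ and $F$ from Lemma 2(b). Let the $i$-th regular frame have length $r_i$, and let $\tau_i$ be the fraction of it explored by time $T$. Define
$$u_1=H,\qquad u_{i+1}=\Phi(u_i,\tau_i),\qquad\bar r_i=N\exp\Big(-\sum_{j<i}\ell(\tau_j)\Big).$$

By (22), the sums of $1/(ex)$, $I/V^2$ and $1/V$ over frame $i$ equal, up to factors $1+O(\Lambda^{-5})$,
$$\ell(\tau_i),\qquad\frac{I\tau_i}{r_i(1-I\tau_i)},\qquad\int_0^{\tau_i}\frac{ds}{1-Is}.$$
Then (20) gives $r_i=(1+o(1))\bar r_i$ and $\sum_i\ell(\tau_i)\le(1+o(1))\Lambda$. In particular $\sum_i\tau_i\le C\Lambda$.

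By (7),
$$\frac{u_{i+1}}{\bar r_{i+1}}=\frac{u_i}{\bar r_i}+\frac{I\tau_i}{\bar r_i(1-I\tau_i)}.$$
These are the increments of $J^*$, up to a factor $1+o(1)$. Call frame $i$ *late* if $r_i\le N\Lambda^{-81}$. For such a frame, the initial values $J_0$ and $H/N$ are $o(1/r_i)$. By (21), throughout a late frame we have

$$r_iJ=u_i+\frac{Is}{1-Is}+o(1).\tag{28}$$

Put $\Delta_i=F_{u_i}(\tau_i)-\frac12\sum_{\text{frame }i}y^2$. The terms in $h$ telescope, so
$$\frac12\sum\Big(\frac1V-y^2\Big)\le\sum_i\Delta_i+(g+o(1))\Lambda.$$
The frames that are not late have total $\sum_i\tau_i=O(\ln\Lambda)$. By (11), they contribute at most $O(\ln\Lambda)$.

We will show that, for each small fixed $\eta>0$ and large $N$, every late frame satisfies

$$\mathbb E_Q[\Delta_i-C\eta\tau_i\mid\text{record at its start}]\le0,\tag{29}$$

with $C$ independent of $\eta$. Then (27) gives $G_{\min}\le(g-\alpha/I+C\eta+o(1))\Lambda$. Letting $\eta\to0$ and then $g\to\Gamma$ proves the theorem.

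**Part III: proof of (29).** We drop the index $i$. If $\tau\le\eta$, then $\Delta\le C\eta\tau$ by (11). Whether $\tau>\eta$ is decided after $\lfloor\eta r\rfloor$ slots. Let $u'=\Phi(u,\eta)$, and let $\sum'$ run over the later slots of the frame. We claim that, conditionally on any record with $\tau>\eta$ at that moment,

$$\mathbb E_Q\Big[F_{u'}(\tau-\eta)-\frac12{\sum}'y^2-C\eta(\tau-\eta)\Big]\le o(1),\tag{30}$$

uniformly. Together with (11) and $Q(\tau>\eta)\le\mathbb E_Q\tau/\eta$, this implies (29).

By (19), one slot changes $y$ by

$$y'-y=\frac1{V'}\left[\frac{Y-\sigma y}{J'V}-Y+y(V-V')\right].\tag{31}$$

We average over $\nu$, given the record. The first term in the bracket is the increment of the posterior mean of $\nu$, so it has mean zero. By (28), $\vartheta$ has posterior variance $O(1/r)$. Hence
$$\mathbb EY=Iy+O(y^2+1/r),\qquad\mathbb E(V-V')=I+O(|y|+r^{-1/2}).$$
The bracket has bounded moments, and $1/V'=1/V+O(r^{-2})$. So (31) has mean $O((y^2+1/r)/r)$ and fourth moment $O(r^{-4})$. By (22) and (28), its variance is
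$$(1+o(1))\frac I{V^2}\Big(1-\frac1{JV}\Big)^2=(1+o(1))\frac{\beta_u(s)^2}{r^2}.$$

Consequently, for $\eta\le s\le\tau$, the process $z=\sqrt r\,y$ satisfies
$$z_s=z_\eta+\mathcal M_s+O\big(\Lambda^{-5}\max|z|+r^{-1/2}\big),$$
where $\mathcal M$ is a martingale. We continue $\mathcal M$ after $\tau$ with independent Gaussian steps of variance $\beta_u(s)^2/r$.

Suppose that (30) fails along a sequence with $N\to\infty$. Pass to a subsequence on which $u$ converges and $z_\eta$ converges in $[-\infty,\infty]$. The predictable quadratic variation of $\mathcal M$ converges to $\int_\eta^s\beta_u^2$, and the sum of the fourth moments of its steps vanishes. By the martingale invariance principle [18, Thm. 7.1.4], along a further subsequence $(\mathcal M,\tau)$ converges in law to $(\int_\eta^{\cdot}\beta_u\,dW,\ \tau)$.

The martingale identities for $\mathcal M$ and for its compensated square hold against bounded continuous functions of the past of $(\mathcal M_s,\tau\wedge s)$. They pass to the limit by uniform integrability. By Lévy's characterization, $W$ is a Brownian motion in a filtration for which $\tau$ is a stopping time.

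If the limit of $z_\eta$ is finite, then $\sum'y^2$ converges jointly to $\int_\eta^\tau z_s^2\,ds$. As $|\beta_u(\eta+t)-\beta_{u'}(t)|\le C\eta$, Fatou's lemma and (12) give (30).

If the limit is infinite, then $\sum'y^2$ diverges wherever the limiting $\tau$ exceeds $\eta$. The other terms in (30) are bounded and vanish at $\tau=\eta$. Fatou's lemma again gives (30). Both cases contradict the assumed failure. ∎

We can now state the main theorem.

**Theorem 3.** *Consider DF-Aloha with Frame Restart in the model of this section, and let $\Gamma$ be given by (9).*

*(a) For $1/2\le\alpha\le1$, as $N\to\infty$,*
$$\inf_{\text{strategies}}\ \max_{|n-N|\le N^\alpha/2}\big(L(n)-ne\big)=-\Big(\Gamma-\frac\alpha I+o(1)\Big)\ln N.$$

*(b) Over strategies that use no information on $n$,*
$$\sup_{\text{strategies}}\ \liminf_{n\to\infty}\frac{ne-L(n)}{\ln n}=\kappa=\Gamma-\frac{e(e-2)}{e-1},\qquad0.435<\kappa<1.491.$$

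*In (a) and (b), deterministic strategies suffice.*

*(c) If the frame is restarted after every slot, the lower limit in (b) is at most $e/2-1/I<0.223$, even when the IP ends at the last success.*

*Proof.* Part (a) follows from Theorems 1(b) and 2. Part (b) follows from Theorem 1(a), Theorem 2 with $\alpha=1$, and Lemma 2(a). Part (c) is the second claim of Theorem 2 with $\alpha=1$. ∎

## III. Conclusions

We have found the optimal logarithmic term of the identification time of DF-Aloha when the population size is unknown and frames can be restarted. Learning $n$ costs $(1/I)\ln n$ slots, while the best use of frames recovers $\Gamma\ln n$. The second amount is larger, so the efficiency can exceed $e^{-1}$ for all large $n$. The optimal coefficient is approached by a linear estimator and a finite table of restart thresholds.

The constant $\Gamma$ is characterized exactly, but our numerical bounds on it are wide. They do not decide whether $\kappa$ is below the coefficient $\zeta$ in (1). The results are asymptotic, and they do not cover power-of-two frame lengths, unequal slot durations or command overheads.

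## Appendix A

*Proof of Lemma 2.* Let $y,\tilde y$ start at $0$ and be driven by the same $W$, with bounded deterministic integrands that differ by at most $\eta$. The Cauchy–Schwarz inequality and Itô's isometry give

$$\mathbb E\int_0^\tau|y_s^2-\tilde y_s^2|\,ds\le\int_0^1\|(y-\tilde y)_{s\wedge\tau}\|_2\,\|(y+\tilde y)_{s\wedge\tau}\|_2\,ds\le C\eta\,\mathbb E\tau.\tag{32}$$

Use the same $W$ and $\tau$ from two states $u,\tilde u$. By (32), the expected rewards differ by at most $C_0|u-\tilde u|\,\mathbb E\tau$, for an absolute constant $C_0$. The next states differ by $(1-\tau/e)|u-\tilde u|$. Hence $B_g$ preserves the class of functions with Lipschitz constant $eC_0$.

The iterates $B_g^j0$ increase with $j$, because $\tau=0$ is allowed, and they decrease with $g$. For $g>\Gamma$ they therefore converge uniformly to a Lipschitz function $h=B_gh$. For $g<\Gamma$ they tend to infinity uniformly on $U$.

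(a) The ratio of $1/(2(1-Is))$ to $\ell'(s)=1/(e-s)$ increases with $s$. So the ratio of their integrals over $[0,t]$ is largest at $t=1$, where it equals $-\zeta\ln(1-I)/I$. For this value of $g$ we have $B_g0=0$, which gives the upper bound.

For the lower bound, take $u=u^*$ and $\tau=1$, so that $\Phi(u^*,1)=u^*$. With $J_s=u+Is/(1-Is)$,
$$\mathbb Ey_s^2=\frac{\rho^2s}{I(1-\rho s)}=\frac1u+\frac{Is}{1-Is}-\frac1{J_s(1-Is)^2}.$$
The expected reward is thus $(1-1/u^*)/2+\ell(1)/(2I)-g\ell(1)$. If it is positive, the iterates diverge. Since $\ell(1)=1/(2\zeta)$, the bound follows.

(b) The equation $h=B_gh$ gives $\mathbb E[F_u(\tau)-\frac12\int_0^\tau y_s^2ds]\le0$ for all $\tau$. Taking $\tau=t$ gives $F_u(t)\le Ct^2$.

The function $\Phi(u,\eta+t)-\Phi(\Phi(u,\eta),t)$ is smooth and vanishes when $\eta=0$ or $t=0$, so it is $O(\eta t)$. The same argument applies to the first two terms of (10). As $h$ is Lipschitz,
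$$F_u(\eta+t)=F_u(\eta)+F_{\Phi(u,\eta)}(t)+O(\eta t),$$
which proves (11).

For $z_0=0$, inequality (12) follows from (32). For $z_0\ne0$, reverse the increments of $W$ after $z$ first reaches $z_0/2$. The result $\tilde W$ is a Brownian motion in the same filtration, and $|\int_0^s\beta\,d\tilde W|\le|z_s|$ for all $s$. This reduces the claim to the case $z_0=0$.

(c) Choose $K$ with $B_g^K0\ge5$ on $U$. Let $B_{g,M}$ be the operator (8) with $\tau$ restricted to $\{1/M,\ldots,1\}$. It preserves the same Lipschitz class. Rounding $\tau$ upward shows that $B_{g,M}h\ge B_gh-C/M$ on that class. Thus $B_{g,M}^K0\ge4$ for large $M$.

On the grid, an optimal stopping time is given by backward induction. Gaussian convolution preserves the property of being even and nonincreasing in $|y|$, so the value of continuing has this property at every grid point. The value of stopping does not depend on $y$. An optimal rule is therefore a threshold on $|y|$. Only finitely many states $u$ can be reached in $K$ frames, so the table is finite. ∎

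## Appendix B

*Proof of Lemma 1.* In (a) and (b) we may assume that $k$ is large. Given the history, the $k$ tags lie in the $c$ collided slots and the $q$ unexplored ones. For any $\lambda>0$, the occupancies have the law of independent Poisson($\lambda$) variables, with the first $c$ conditioned to be at least 2 and the sum conditioned to be $k$.

Put $m=c+q$, $E=k-2c$ and $f(z)=(e^z-1-z)/z^2$. Let $a_j$ be the coefficient of $z^j$ in $f(z)^ce^{(q-1)z}$. The probability $p_i$ that the next slot holds $i$ tags is proportional to $a_{E-i}/i!$.

Coefficient by coefficient, $f/3\le f'\le f$. Hence
$$(m-1)a_{j-1}/3\le ja_j\le(m-1)a_{j-1}.$$
If $E\le(m-1)/6$, this gives $p_1\le p_0/2$. If $E\ge4m$, it gives $p_1\le p_2/2$. In both cases $p_1\le1/3<e^{-1}$, so (a) holds. Also $|\theta|\ge0.2$, so these cases do not occur in (b).

In the remaining case, $m\asymp k\asymp V$. Choose $\lambda$ so that the sum has mean $k$ before it is conditioned, and let $V_\lambda$ be its variance. A collided slot has mean $2+\lambda f'(\lambda)/f(\lambda)$, so $1/12\le\lambda\le12$. The derivative in $\lambda$ of the total mean is $V_\lambda/\lambda\asymp k$. At $\lambda=1$ the mean is $Hc+q$ and the variance is $V$. Therefore
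$$|\lambda-1|\asymp|\theta|,\qquad\lambda-1=\theta+O(\theta^2),\qquad V_\lambda=V(1+O(|\theta|)).$$

Let $\psi$ be the characteristic function of the centered sum. Fourier inversion gives, for $i=0,1$,
$$p_i=\lambda^ie^{-\lambda}\,\frac{\int\psi(t)\,\omega_i(t)\,dt}{\int\psi(t)\,dt},\qquad\omega_i(t)=\exp\big(\mathrm i\,it-\lambda(e^{\mathrm it}-1)\big),$$
where $\mathrm i$ is the imaginary unit and the integrals run over one period centered at $0$. We have
$$\omega_i(t)=1+\mathrm i(i-\lambda)t+\tfrac12\big(\lambda-(i-\lambda)^2\big)t^2+O(|t|^3).$$

The summands belong to two compact families of laws with span one and bounded third moments. The usual local limit estimates therefore hold uniformly:
$$|\psi(t)|\le e^{-kt^2/C},\qquad\big|\psi(t)-e^{-V_\lambda t^2/2}\big|\le Ck|t|^3e^{-kt^2/C}.$$
After division by $\int\psi$, the integrals of $t\psi$, $t^2\psi$ and $|t^3\psi|$ are respectively $O(1/k)$, $1/V_\lambda+O(k^{-3/2})$ and $O(k^{-3/2})$. Thus
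$$p_0=e^{-\lambda}\big(1+O(1/k)\big),\qquad p_1=\lambda e^{-\lambda}\Big(1+\frac1{2V}+O\big(|\theta|/k+k^{-3/2}\big)\Big).$$

On $[1/12,12]$ we have $\lambda e^{1-\lambda}\le1-(\lambda-1)^2/C$, which gives (a). Expanding at $\lambda=1$, and using $|\theta|/k\le|\theta|^3+k^{-3/2}$, gives (b).

By (a), the success probability at backlog $j$ is at most $(1+C/j)/e$. The mean time to the next success is then at least $e-C/j$. Summing over $j\le k$ gives (c). ∎

## References

[1] L. Barletta, F. Borgonovo, and M. Cesana, "A formal proof of the optimal frame setting for Dynamic-Frame Aloha with known population size," arXiv:1202.3914, 2012.

[2] N. Abramson, "The ALOHA system: Another alternative for computer communications," in *Proc. AFIPS Fall Joint Computer Conf.*, 1970.

[3] F. C. Schoute, "Dynamic frame length ALOHA," *IEEE Trans. Commun.*, vol. 31, no. 4, 1983.

[4] EPCglobal, *EPC Radio-Frequency Identity Protocols: Class-1 Generation-2 UHF RFID*.

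[5] H. Vogt, "Efficient object identification with passive RFID tags," in *Proc. Pervasive Computing*, 2002.

[6] C. Floerkemeier, "Bayesian transmission strategy for framed ALOHA based RFID protocols," in *Proc. IEEE Int. Conf. RFID*, 2007.

[7] L. Zhu and T.-S. P. Yum, "The optimal reading strategy for EPC Gen-2 RFID anti-collision systems," *IEEE Trans. Commun.*, vol. 58, no. 9, 2010.

[8] L. Barletta, F. Borgonovo, and M. Cesana, "An asymptotically efficient backlog estimate for Dynamic Frame Aloha," arXiv:1305.0909, 2013.

[9] L. Barletta, F. Borgonovo, and I. Filippini, "Analysis of Dynamic Frame Aloha with Frame Restart," available at mediatum.ub.tum.de/doc/1231017.

[10] L. Barletta and F. Borgonovo, "Asymptotically efficient backlog estimators for Frame Aloha," Politecnico di Milano repository, 11311/1183659, 2019.

[11] B. Hajek and T. van Loon, "Decentralized dynamic control of a multiaccess broadcast channel," *IEEE Trans. Autom. Control*, vol. 27, no. 3, 1982.

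[12] R. L. Rivest, "Network control by Bayesian broadcast," *IEEE Trans. Inf. Theory*, vol. 33, no. 3, 1987.

[13] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, no. 6, 1979.

[14] T. L. Lai, "Asymptotically efficient adaptive control in stochastic regression models," *Adv. Appl. Math.*, vol. 7, 1986.

[15] A. G. Greenberg, P. Flajolet, and R. E. Ladner, "Estimating the multiplicities of conflicts to speed their resolution in multiple access channels," *J. ACM*, vol. 34, no. 2, 1987.

[16] C. Morris, "Central limit theorems for multinomial sums," *Ann. Statist.*, vol. 3, no. 1, 1975.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
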